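# Two Bands Suffice: Arrow Decompositions of Optimal Order for Bounded-Degree Planar Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

An arrow matrix decomposition writes a sparse matrix as a sum of permuted, almost banded matrices. Each summand is another data layout to maintain, so one wants few summands, narrow bands, and nearly all non-zeros in the first summand. We show that these goals are compatible for planar graphs of bounded degree. If the graph of a matrix is planar with maximum degree $\Delta$, then for every $x\ge1$ the matrix is the sum of *two* permuted band matrices of bandwidth $(\Delta x)^{O(1)}$, the second having at most $1/x$ times as many non-zeros as the first. The bandwidth does not depend on the size of the matrix. Two summands are necessary, and so is a polynomial dependence on $\Delta$ and $x$. The theorem extends to fixed powers of bounded-degree planar graphs, and its analogue fails for the 27-point stencil in three dimensions. For bounded-degree graphs that exclude a fixed minor, we obtain two summands of bandwidth $n^{o(1)}$.

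## 1 Introduction

The cost of multiplying a fixed sparse matrix by a sequence of dense matrices is dominated by data movement. Band matrices are the easiest case, since each block of rows interacts only with the two blocks next to it. Few sparse matrices can be permuted into this form. Even a binary tree on $n$ vertices may need bandwidth $\Omega(n/\log n)$.

Gianinazzi et al. [1] get around this obstacle by using several permutations at once. They write
$$\mathbf A=\sum_{i=1}^{l}\mathbf P_i\mathbf B_i\mathbf P_i^{\top},$$
where each $\mathbf B_i$ has bandwidth $b$ outside its first $b$ rows and columns. The *order* $l$ counts the layouts, and the *width* $b$ limits how finely a layout can be distributed. The decomposition is *$x$-compacting* if the number of non-zeros drops by a factor $x$ from each summand to the next. For planar graphs of maximum degree $\Delta$, their analysis gives logarithmic order and width $O(x\Delta\sqrt n)$.

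Results from graph theory improve on this in two incomparable ways. With one or two summands they give width about $\sqrt n$. With three they give width independent of $n$. We close the gap: two summands already give width independent of $n$, at any prescribed compaction rate and without dense rows or columns. Table 1 summarizes the bounds.

**Table 1.** Decompositions of an $n\times n$ matrix whose graph is planar with maximum degree $\Delta$.

| Order | Width | Guarantees $x$-compaction | Source |
|---|---|---|---|
| $O(1+\log_x n)$ | $O(x\Delta\sqrt n)$ | yes | [1] |
| 1 | $O(\sqrt n\log^2 n)$ | trivially | [9] |
| 2 | $O(\sqrt n)$ | no | follows from [14] |
| 3 | $\Delta^{O(1)}$ | no | follows from [5, 16] |
| **2** | $(\Delta x)^{O(1)}$ | yes | Theorem 2 |

In graph terms, *every planar graph of bounded degree is the union of two graphs of bounded bandwidth*. For the square grid, one takes the rows and the columns. A general planar graph has no such coordinates. Its breadth-first layers can branch like binary trees, and their length can grow or collapse exponentially.

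We therefore build the layers from shortest paths. A front grows from the middle of a region towards its boundary, and it changes slowly enough that consecutive fronts can be aligned in a narrow band. The gaps between fronts are cut into regions without bottlenecks, on which the construction recurses.

The construction takes polynomial time. It also covers matrices that couple vertices at bounded distance in a bounded-degree planar graph, such as higher-order stencils on two-dimensional meshes. Our contribution is structural: the exponent in the width is large, and we have not optimized it. For general minor-excluded families we prove only the weaker bound $n^{o(1)}$.

## 2 Background

**Graphs.** Graphs are finite and simple, and $\Delta\ge3$ is an upper bound on the degree. We write $d_H$ for the distance in $H$ and $|P|$ for the number of edges of a path or cycle. The power $G^r$ joins all pairs at distance at most $r$ in $G$. The bandwidth $\mathrm{bw}(H)$ is the least $b$ such that, in some vertex order, the ends of each edge are at most $b$ positions apart. Paths and cycles have bandwidth at most 2.

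A map $V(H)\to V(H')$ is *$L$-tame* if it sends adjacent vertices to vertices at distance at most $L$, and every vertex has at most $L$ preimages. The composition of an $L$-tame and an $L'$-tame map is $LL'$-tame. Sorting the vertices of $H$ by their images under an $L$-tame map shows that
$$\mathrm{bw}(H)\le L\,(L\cdot\mathrm{bw}(H')+1).\tag{1}$$

**Matrices.** The graph of a square matrix $\mathbf A$ joins $u\ne v$ when $A_{uv}\neq0$ or $A_{vu}\ne0$. The matrix has *arrow-width* at most $b$ if $A_{uv}=0$ whenever $u,v>b$ and $|u-v|>b$ [1]. Its graph then has treewidth at most $2b$. A matrix of bandwidth $b$ has arrow-width at most $b$. We write $\mathit{nnz}$ for the number of non-zeros.

**Discs.** In a triangulation of the sphere, a *disc* $D$ consists of a cycle $\partial D$ and all vertices and edges on one side of it. Its *perimeter* is $|\partial D|$, and its vertices outside $\partial D$ are *interior*. We use two standard facts.

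- *Hex lemma.* Let $a,b\in\partial D$. If a vertex set containing $a$ and $b$ meets every path in $D$ between the two arcs of $\partial D-\{a,b\}$, then it contains an $a$–$b$ path of $D$.
- *Sperner's lemma.* If a 3-coloring of $V(D)$ divides $\partial D$ into three arcs, one of each color, then some face of $D$ has all three colors.

## 3 Related Work

**One Permutation.** Bounded-degree planar graphs have bandwidth $O(n/\log n)$ [6]. Distel et al. [9] show that deleting $O(\sqrt n\log^2n)$ vertices from any planar graph leaves bandwidth $O(\sqrt n\log^2n)$, which is a bound on arrow-width. They also treat all proper minor-closed classes.

**Two Parts of Bounded Treewidth.** Gonçalves [14] splits every planar graph into two outerplanar graphs. DeVos et al. [7] split every graph excluding a fixed minor into two graphs of bounded treewidth. Such parts have arrow-width $O(\sqrt n)$. Bounded treewidth cannot give much more, because a complete binary tree has arrow-width $n^{1/2-o(1)}$ [9]. For bounded-degree planar graphs, we strengthen bounded treewidth to bounded bandwidth.

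**Parts with Small Components.** Alon et al. [2] study partitions into graphs with bounded components, which correspond to block-diagonal summands. Esperet and Joret [13] show that three vertex classes suffice for bounded-degree planar graphs. Planar graphs have Assouad–Nagata dimension at most two [5, 16], so the same holds for $G^2$, with components of size $\Delta^{O(1)}$. Giving each edge the color of one end yields three block-diagonal summands. Two such summands are impossible on a triangulated grid, by the Hex lemma. An order-two decomposition must therefore control components of unbounded size.

**Product Structure.** Our theorem would follow easily if bounded-degree planar graphs embedded in products of a path with a graph of bounded treewidth *and* bounded degree. Dujmović et al. [11] prove that they do not.

**Techniques.** The induction in Section 5.1 is modeled on the construction of tree-partitions [8]. Our round discs are a discrete form of chord-arc domains, and cutting a domain into such pieces is a classical device in analysis [15]. Section 5.3 uses a finite version of Ekeland's variational principle [12].

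## 4 Two-Band Decomposition

We first state the result for graphs and then derive its matrix form.

**Theorem 1.** *Let $G$ be a planar graph of maximum degree at most $\Delta$, and let $r\ge1$ be an integer. The edges of $G^r$ can be partitioned, in polynomial time, into two graphs of bandwidth $\Delta^{O(r)}$.*

Section 5 gives the proof. Because the bound is polynomial in $\Delta$, we can afford to contract small pieces first. This makes the second summand as sparse as we like.

**Theorem 2.** *Let $G$ be a planar graph of maximum degree at most $\Delta$ whose vertices include the indices of a square matrix $\mathbf A$. Suppose that $d_G(u,v)\le r$ whenever $A_{uv}\ne0$. For every $x\ge1$ there is a decomposition*
$$\mathbf A=\mathbf P_1\mathbf B_1\mathbf P_1^{\top}+\mathbf P_2\mathbf B_2\mathbf P_2^{\top},\qquad \mathit{nnz}(\mathbf B_2)\le \mathit{nnz}(\mathbf B_1)/x,$$
*where $\mathbf P_1,\mathbf P_2$ are permutation matrices and $\mathbf B_1,\mathbf B_2$ have bandwidth $(\Delta^rx)^{O(r)}$. Given $G$, it can be computed in polynomial time.*

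*Proof.* Let $m$ be the number of off-diagonal non-zeros. For each of them, fix a path of length at most $r$ in $G$. Discard the rest of $G$, so that at most $(r+1)m$ vertices remain. Each vertex lies on at most $\Delta^{2r+2}$ of the paths.

Set $1/\varepsilon=(x+1)(r+1)\Delta^{2r+2}$. By Lipton and Tarjan [18], deleting at most an $\varepsilon$ fraction of the vertices leaves components of size $O(\varepsilon^{-2})$. Call these components and the individual deleted vertices *pieces*. A non-zero that joins different pieces has a deleted vertex on its path, so there are at most $m/(x+1)$ of them.

Contracting the pieces gives a planar graph of maximum degree $O(\Delta\varepsilon^{-2})$. Apply Theorem 1 to it. Put a non-zero into $\mathbf B_2$ if it joins two pieces by an edge of the second graph, and put all others into $\mathbf B_1$. For each summand, list the indices piece by piece in the order given by Theorem 1, followed by the discarded indices. Both bounds follow. ∎

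The case $r=1$ is the planar case. A bounded-degree graph drawn with at most $c$ crossings per edge falls under $r=c+1$, after each crossing is replaced by a vertex. Theorem 1 also has a vertex version.

**Corollary 1.** *The vertices of a planar graph of maximum degree at most $\Delta$ can be partitioned into two sets, each inducing a graph of bandwidth $\Delta^{O(1)}$.*

*Proof.* Color the edges of $G^2$ by Theorem 1. The closed neighborhood of a vertex $v$ is a clique in $G^2$, so one color forms a connected spanning subgraph of it. Give $v$ that color. The inclusion of each vertex class into the edge class of the same color is $\Delta$-tame, and (1) applies. ∎

## 5 Constructing the Decomposition

We cut the graph into nested shells and color them alternately. The work lies in making every shell map tamely to a path or a cycle.

Every planar graph is a subgraph of a triangulation whose maximum degree is larger by at most a constant factor [17]. In Sections 5.2–5.5, $G$ is therefore a triangulation of the sphere with maximum degree at most $\Delta$.

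### 5.1 Nested Shells

Fix a graph $G$, an integer $r$, and a target bandwidth $b$. The *rim* of $Z\subseteq V(G)$ is the set of vertices of $Z$ within distance $r$ of a vertex outside $Z$. We call $Z$ *good* if the edges of $G^r[Z]$ can be colored red and blue so that both color classes have bandwidth at most $b$ and no blue edge touches the rim.

Given disjoint subsets $Z_1,\dots,Z_m$ of $Z$, called *children*, the *shell* is the graph formed by the edges of $G^r[Z]$ that do not lie within a single child.

**Lemma 1.** *If the children are good and avoid the rim of $Z$, and the shell has bandwidth at most $b$, then $Z$ is good.*

*Proof.* Color the shell red and exchange the two colors within each child. Shell edges touch a child only in its rim, which no red edge of the child now touches. Each color class is thus a vertex-disjoint union of graphs of bandwidth at most $b$. All blue edges lie within children, so they avoid the rim of $Z$. ∎

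### 5.2 Round Discs

Set $\kappa=200\Delta^2$. A disc $D$ is *round* if
$$d_{\partial D}(u,v)\le\kappa\, d_D(u,v)\qquad\text{for all }u,v\in\partial D.$$

The *level* of a vertex of $D$ is its distance from $\partial D$. A *spoke* of $v$ is a path from $v$ to $\partial D$ on which the level drops by one at every step. Its last vertex is a *foot* of $v$. In a round disc, for every $i\ge1$,
$$\text{feet of adjacent vertices of level at most } i \text{ are within distance } 3\kappa i \text{ on } \partial D.\tag{2}$$

Discs of small perimeter are easy to make round.

**Lemma 2.** *A disc of perimeter $N$ can be cut into round discs of total perimeter at most $N^2$.*

*Proof.* If a disc is not round, take a violating pair at minimum distance $\ell$. A shortest path between them has no inner vertex on the boundary, since otherwise a closer pair would be violating. Cut along this path. The two boundary arcs have lengths $s,t>3\ell$, and hence $(s+\ell)^2+(t+\ell)^2<(s+t)^2$. So the sum of squared perimeters decreases with every cut. ∎

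The next lemma moves a path off the part of the boundary that it must avoid.

**Lemma 3.** *Let $P$ be a subpath of the boundary of a disc $\Sigma$. Any $u,v\in P$ are joined in $\Sigma$ by a walk of length at most $\Delta\, d_\Sigma(u,v)$ that uses only interior vertices and vertices of $P$.*

*Proof.* Break a shortest path at its vertices on $P$. It suffices to treat a piece $Q=q_0q_1\dots q_{k+1}$ with $k\ge1$ and no inner vertex on $P$. Together with a subpath of $P$, it bounds a disc $\Sigma'\subseteq\Sigma$.

For $1\le j\le k$, the neighbors of $q_j$ in $\Sigma'$ form a path $F_j$ from $q_{j-1}$ to $q_{j+1}$. Since $Q$ has no chords in $\Sigma$, the path $F_j$ has inner vertices, and none of them is on $Q$. They are therefore on $P$ or interior to $\Sigma$.

The last inner vertex of $F_j$ is the first inner vertex of $F_{j+1}$, as both complete the triangle on $q_jq_{j+1}$. Switching from $F_j$ to $F_{j+1}$ at this vertex gives the walk. ∎

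### 5.3 Cutting a Strip into Round Discs

Set $C=3\Delta$. A *strip* is a disc $\Sigma$ bounded by two disjoint paths $P,P'$ and two edges joining their ends, such that $d_P\le C d_\Sigma$ on $P$ and $d_{P'}\le Cd_\Sigma$ on $P'$. We allow $P'$ to be a single vertex. The width of a strip may vary arbitrarily along its length, so we cut it at suitably chosen narrow places.

**Lemma 4.** *A strip can be cut into round discs such that the union of their boundaries has a $\Delta^{O(1)}$-tame map to $P$ that fixes $P$.*

*Proof.* Let $P=v_0\dots v_m$. If $m<4C$, the perimeter is at most $(C+1)(m+2)\le\kappa$. The strip is then round, and we map $P'$ to $v_0$. So assume $m\ge4C$.

*Choosing the cuts.* Let $w(t)=d_\Sigma(v_t,P')\ge1$. Call $s$ a *neck* if
$$w(s)\le w(t)+\frac{|s-t|}{8C}\qquad\text{for all }t.$$
Both $0$ and $m$ are necks. Let $\mathcal N$ be a maximal set of necks that contains $0$ and $m$ and whose distinct members satisfy $|s-s'|\ge4C\max(w(s),w(s'))$. We claim that
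$$\operatorname{dist}(t,\mathcal N)\le 8C\,w(t)\qquad\text{for all }t.\tag{3}$$
For a neck $s\notin\mathcal N$, maximality gives $s'\in\mathcal N$ with
$$|s-s'|<4C\max(w(s),w(s'))\le4Cw(s)+|s-s'|/2,$$
which proves (3) for $s$. For any $t$, a minimizer $s$ of $8Cw(s)+|s-t|$ is a neck, and the minimum is at most $8Cw(t)$. This proves (3) in general.

For $s\in\mathcal N$, let the *rung* $R_s$ be a shortest path from $v_s$ to $P'$. For $s=0$ and $s=m$, take the boundary edges. Suppose that $u\in R_s$ is at distance $y$ from $v_s$ and at distance $\delta$ from $v_t$. Then $w(t)\le\delta+w(s)-y$ and $|s-t|\le C(y+\delta)$. As $s$ is a neck, $y\le\delta+(y+\delta)/8$, and so
$$y\le2\delta.\tag{4}$$
In particular, $R_s$ meets $P$ only in $v_s$.

If $u\in R_s$, $v\in R_{s'}$, and $g=|s-s'|>0$, then both rungs have length at most $g/(4C)$. Hence $g\le C\,d_\Sigma(u,v)+g/2$, that is,
$$d_\Sigma(u,v)\ge g/(2C).\tag{5}$$
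The rungs are thus disjoint and cut $\Sigma$ into discs. Between consecutive rungs $R_s$ and $R_{s'}$, the side on $P'$ has length between $g/(2C)$ and $2Cg$, and the perimeter is at most $4Cg$.

*Roundness.* Let $u,v$ lie on the boundary of such a disc, with $\delta=d_\Sigma(u,v)$. We bound their distance along that boundary.

- If they lie on the same one of the four sides, it is at most $C\delta$.
- If they lie on different rungs, it is at most $8C^2\delta$ by (5).
- If $u$ is on a rung and $v\in P$, it is at most $2\delta+3C\delta$ by (4).
- If $u$ is on a rung and $v\in P'$, the rung reaches $P'$ within $\delta$ steps of $u$. This gives $\delta+2C\delta$.
- If $u=v_t$ and $v\in P'$, then $w(t)\le\delta$. By (3), one of the two rungs, say $R_s$, has $|s-t|\le8C\delta$, and then $w(s)\le2\delta$. Following $P$ and $R_s$ takes at most $10C\delta$ steps. Continuing along $P'$ to $v$ takes at most $11C^2\delta$ more.

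All these bounds are at most $21C^2\delta\le\kappa\delta$.

*The map.* Send the vertex of $R_s$ at distance $y$ from $v_s$ to $v_{s+\min(y,\,w(s)-y)}$. Map the part of $P'$ between consecutive rungs $R_s,R_{s'}$ linearly to $v_s\dots v_{s'}$, rounding down. By the length bounds above, this map is $O(C)$-tame. ∎

### 5.4 Sweeping a Round Disc

Let $D$ be a round disc of perimeter $N>18\kappa$. Levels and spokes in this subsection refer to $D$. We grow a front from the middle of $D$ and keep the region between the front and $\partial D$ divided into sectors.

A *sector of height $i\ge2$* has a *top*, which is a path on levels at least $i$ between two distinct vertices of level $i$. Its *sides* are spokes of these two vertices.

- If the sides are disjoint, the sector is a disc bounded by the top, the sides, and an arc of $\partial D$ called the *base*.
- Otherwise the sides coincide from their first common vertex on. The sector is then the disc in $D$ bounded by the top and the sides down to that vertex. Its base is the common foot and has length zero.

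For a sector $S$, let $S^j$ be its subgraph induced by the vertices of level at least $j$. A sector of height $i$ is *taut* if its top is a shortest path in $S^i$.

**Lemma 5.** *Let $S$ be a sector of height $i$ with base length $s$. Suppose its sides have distinct vertices at level $j\in\{i-1,i\}$. Then these are joined in $S$ by a path of at most $(s+1)\Delta^j$ vertices, all of level $j$. Each of them has a spoke that runs in $S$ until it reaches the base or a side, and follows the side from there.*

*Proof.* Consider the vertices of level $j$ that have a neighbor of level $j-1$ in $S$. They meet every path in $S$ from the lower boundary arc to the upper one. The Hex lemma gives a path among them.

From any of its vertices, step to such a neighbor and keep descending. The descent cannot meet the top, so it stays in $S$ until it reaches the base or a side. All these spokes end in the base, which bounds the number of vertices. ∎

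We call this path a *level path*. For its two ends, we use the sides as spokes.

**The first front.** Set $T=\lceil N/(18\kappa)\rceil$, and note that $T<N/(9\kappa)$. Choose spokes along a breadth-first forest rooted at $\partial D$. Divide $\partial D$ into three nearly equal arcs and color each vertex by the arc of its foot.

By Sperner's lemma, some face has all three colors. Two of its three feet are at distance at least $N/3$ on $\partial D$. By roundness, the corresponding vertices have level at least $N/(6\kappa)-1\ge T$. Their spokes are disjoint, and the level-$T$ vertices of these spokes are connected through levels at least $T$.

Let $\Gamma_T$ be a shortest such connection. Together with the spokes below it, $\Gamma_T$ cuts $D$ into two taut sectors of height $T$, each with base length at most $2N/3$.

**Advancing the front.** We want to shorten the bases by splitting each sector in the middle. However, the middle of the level path may be exponentially far from the top. Long connections in many adjacent sectors would form a comb of large bandwidth. We therefore allow a connection to be only $J=\Delta^{35}$ times as long as the top.

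SWEEP$(D)$ runs stages $i=T,T-1,\dots,3$. Stage $i$ applies the following steps to every sector $S$ of height $i$, with top $P$.

1. *Choose.* If the base has length at most $18\kappa i$, go to step 3. Otherwise take a level path at level $i$ and measure distances in $S^i$.
   - If it has a vertex $z$ at distance exactly $J|P|$ from $P$, choose $z$. This is a *stretching* step.
   - If not, all its vertices are closer to $P$. Choose one, $z$, whose foot is in the middle third of the base. This is a *dividing* step.
2. *Split.* Join $z$ to $P$ by a shortest path in $S^i$, called the *hair*. The hair and the spoke of $z$ cut $S$ into two sectors of height $i$.
3. *Descend.* Treat each resulting sector $R$, or $R=S$ if there was no split. Let $P^*$ be its top. Let $P'$ be a shortest path in $R^{i-1}-V(P^*)$ between the level-$(i-1)$ vertices of its sides. The part of $R$ below $P'$ is a taut sector of height $i-1$. If the two vertices coincide, $P'$ is that vertex and no sector remains.

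The dividing step is always possible. By (2), consecutive feet along the level path are within $3\kappa i$ of each other. They cannot jump across the complement of the base, which has length at least $N/3>3\kappa i$. So they cannot skip the middle third. The path $P'$ exists by Lemma 5.

Each new top runs through the interior of its own sector. Two sides can share their level-$(i-1)$ vertex only if all sectors between them disappear, and the two original sides never meet. The new tops therefore form a cycle $\Gamma_{i-1}$ that is disjoint from $\Gamma_i$ and separates it from $\partial D$. The sectors of height $i-1$ tile the region between $\Gamma_{i-1}$ and $\partial D$.

**Lemma 6.** *In step 3, the disc between $P^*$ and $P'$ is a strip. The region between $\Gamma_i$ and $\Gamma_{i-1}$ can be tiled by round discs such that the union $Y_i$ of their boundaries has a $\Delta^{O(1)}$-tame map to $\Gamma_i$ that fixes $\Gamma_i$.*

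*Proof.* We first check that $d_{P^*}\le3d_{S^i}$ on $P^*$. Both $P$ and the hair are shortest paths in $S^i$. Suppose $u\in P$ and $v$ on the hair are at distance $\delta$. Then the hair leads from $v$ to $P$ in at most $\delta$ steps, and it arrives within $2\delta$ of $u$.

Let $\Sigma$ be the disc between $P^*$ and $P'$. Its boundary has level at least $i-1$. A spoke of an interior vertex must meet this boundary, so interior vertices have level at least $i$. Hence the walks that Lemma 3 gives for $P^*$ lie in $S^i$, and those it gives for $P'$ lie in $R^{i-1}-V(P^*)$. It follows that $d_{P^*}\le3\Delta d_\Sigma$ and $d_{P'}\le\Delta d_\Sigma$, so $\Sigma$ is a strip.

Apply Lemma 4 to all strips of the stage. Each map takes values in the union $F$ of $\Gamma_i$ and the hairs, and it fixes the vertices of $F$ in its strip. A vertex $a'\notin F$ belongs to several strips only if it lies on a side. It then belongs to at most $\Delta$ strips, and consecutive ones share an edge $aa'$ with $a\in F$. Its images are thus within distance $\Delta^{O(1)}$ in $F$. Choosing any of them gives a $\Delta^{O(1)}$-tame map $Y_i\to F$.

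Finally, fold each hair onto the top $P$ of its sector by walking back and forth along $P$. The hair has length at most $J|P|$, so this map $F\to\Gamma_i$ is $O(J)$-tame. ∎

We call these round discs the *cells of stage $i$*. It remains to show that the limit on hairs does not delay the division of the bases for long.

**Lemma 7.** *For $2\le i\le T$, every sector of height $i$ has base length at most $36\kappa i$.*

*Proof.* We use downward induction. If $2i>T$, then $N\le18\kappa T<36\kappa i$. Otherwise, follow the $i$ stages that lead to the sector from its ancestor of height $2i$. Bases never grow, so all have length at most $72\kappa i$. If one of the stages skips the split, the base is already at most $36\kappa i$. So assume that every stage stretches or divides.

A taut top is no longer than a level path. By Lemma 5, all taut tops in this sequence have length at most
$$(72\kappa i+1)\Delta^{2i}\le\Delta^{8i}.$$
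In a stretching step, Lemma 6 gives $J|P|\le|P^*|\le C(|P'|+2)$, and hence $|P'|\ge\Delta^{32}|P|$. At most $\lfloor i/4\rfloor$ stretching steps can therefore occur in a row.

Since $i>2\lfloor i/4\rfloor+1$ for $i\ge2$, there are at least two dividing steps. They reduce the base length to at most $\frac49\cdot72\kappa i<36\kappa i$. ∎

### 5.5 Assembling the Shells

The *core* of a disc is its set of vertices of level greater than $r$. Its *collar* is its subgraph induced by the vertices of level at most $2r$.

**Lemma 8.** *For some $b=\Delta^{O(r)}$, the core of every round disc is good.*

*Proof.* We use induction on the number of faces of the disc $D$. Each shell below has bandwidth $\Delta^{O(r)}$, with a bound that does not depend on the induction. We take $b$ to be the largest of these bounds.

Set $q=2r+1$. Assume first that $N=|\partial D|>18\kappa q$, so that $T>q$, and run SWEEP$(D)$. Let $Z_i$ be the set of vertices on or inside $\Gamma_i$. Thus $Z_T=V(\Gamma_T)$, and we set $Z_i=\emptyset$ for $i>T$. Because the fronts are disjoint and nested, a path from $Z_{i+r}$ to the complement of $Z_i$ has length greater than $r$. Stages beyond $T$ are ignored in what follows.

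*The sets $Z_i$ with $i\ge q$ are good.* We use downward induction on $i$. As children of $Z_i$, take $Z_{i+r}$ and the cores of the cells of stages $i+1,\dots,i+r$. They are disjoint, good, and avoid the rim of $Z_i$.

Consider a shell edge and a path $Q$ of length at most $r$ in $G$ between its ends. Both ends lie in $Z_i$, and one lies outside $Z_{i+r}$. Hence every edge of $Q$ belongs to a cell of one of the stages $i-r+1,\dots,i+2r$.

No vertex of $Q$ has level greater than $2r$ in such a cell. Otherwise both ends would lie in the core of that cell, and this core would be a child. So $Q$ lies in the union $W$ of the collars of these cells, and the inclusion of the shell in $W$ is $r$-tame.

Send each collar vertex to a foot in its cell. By (2), this is a $\Delta^{O(r)}$-tame map from $W$ to $Y_{i-r+1}\cup\dots\cup Y_{i+2r}$. Now apply the at most $3r$ maps of Lemma 6, outermost first, each extended by the identity. We obtain a $\Delta^{O(r)}$-tame map from the shell to a single front. By (1) and Lemma 1, $Z_i$ is good.

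*The region outside $\Gamma_q$.* Let $U$ consist of $V(\Gamma_q)$ and all vertices of level at most $q$ in $D$. Call a face of $D[U]$ a *hole* if it lies between $\partial D$ and $\Gamma_q$ and contains a vertex of $D$. As $D$ is triangulated, each boundary vertex of a hole has a neighbor inside it. So it has level at least $q$.

The graph $D[U]$ is connected and has no cut vertex of level at least $q$. Indeed, vertices of level at most $q$ reach $\partial D$ through lower levels, and the cycle $\Gamma_q$ is attached by two disjoint spokes. Each hole is therefore bounded by a cycle. Cut all holes into round discs by Lemma 2, and let $U'$ be $U$ together with the boundaries of these discs.

Every hole lies in one sector of height $q$. Such a sector has $\Delta^{O(r)}$ vertices in $U$. Its base is short by Lemma 7, its top is short by Lemma 5, and its other vertices in $U$ have spokes ending in the base. By Lemma 2, it also has $\Delta^{O(r)}$ vertices in $U'$.

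Together with the sides, these vertices induce a connected graph. Map them to the foot of one of the sides, choosing one sector for any shared vertex. Each vertex of $\partial D$ serves at most $2\Delta^q$ sectors. So this map $U'\to\partial D$ moves vertices by distance $\Delta^{O(r)}$ and has preimages of size $\Delta^{O(r)}$. Passing first to a nearest vertex of $U'$ extends it, with bounds of the same form, to all vertices of $D$ within distance $2r$ of $U'$. Since $D$ is round, the extension is a $\Delta^{O(r)}$-tame map to the cycle $\partial D$.

*The core of $D$ is good.* As children, take $Z_q$ and the cores of the discs into which the holes were cut. They are disjoint and good. Their levels exceed $2r$, so they avoid the rim.

A path of length at most $r$ between the ends of a shell edge stays in $D$. Either it meets $U'$, or it lies inside one of the small discs and has an end outside the core of that disc. In both cases it stays within distance $2r$ of $U'$. The shell thus maps $\Delta^{O(r)}$-tamely to $\partial D$, and Lemma 1 applies.

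Finally, suppose $N\le18\kappa q$. We omit the sweep and let $U$ be the set of vertices of level at most $q$. The holes are now all faces of $D[U]$ within $D$ that contain a vertex. We cut them as above and take the cores of the resulting discs as children. The entire shell has $\Delta^{O(r)}$ vertices. ∎

*Proof of Theorem 1.* The complement of a face of $G$ is a disc of perimeter 3, so it is round. Use its core as the only child of $V(G)$. The shell has $\Delta^{O(r)}$ vertices, so $V(G)$ is good by Lemmas 1 and 8.

The discs in the recursion have distinct face sets that form a laminar family, so there are linearly many. Each is processed with polynomially many shortest-path computations. The tame maps are explicit and give the two vertex orders. ∎

### 5.6 Minor-Free Graphs

Without planarity we cannot use fronts. A simpler choice of shells still gives subpolynomial width when $\Delta$ and $x$ are fixed.

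**Theorem 3.** *Fix $h$. Let $\mathbf A$ be an $n\times n$ matrix whose graph is $K_h$-minor-free with maximum degree at most $\Delta$. For every $x\ge1$, it has an $x$-compacting decomposition into two permuted band matrices of bandwidth $2^{O_h(\sqrt{\log n\,\log(\Delta x)})}$.*

*Proof.* We may assume $\Delta x\le n$. The contraction in Theorem 2 applies with the separators of Alon, Seymour and Thomas [3], and it preserves minor-freeness. It therefore suffices to split the graph $G$ into two graphs of bandwidth $2^{O_h(\sqrt{\log n\log\Delta})}$.

Dujmović et al. [10] show that $G$ is a subgraph of the strong product of a path and a graph of treewidth $O_h(\Delta)$. So $V(G)$ can be arranged in layers, with edges only within a layer or between consecutive layers. Moreover, $G$ has a tree decomposition whose bags have $O_h(\Delta)$ vertices per layer.

Fix $t\ge1$ and set $s=\lfloor n^{1/t}\rfloor+1$. Start with $X_0=\emptyset$. For each component of $G-X_{j-1}$, choose at most $s$ bags whose removal leaves pieces at most $1/s$ times as large. Adding the vertices of each component that lie in its chosen bags gives $X_j$. Then $X_t=V(G)$. Set $W_0=\emptyset$, and let $W_j$ consist of $X_j$, $W_{j-1}$, and all neighbors of $W_{j-1}$.

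We apply Lemma 1 with $r=1$, for decreasing $j$. The children of a component $Z$ of $G-W_{j-1}$ are the components of $Z-W_j$. They avoid the rim of $Z$.

Every shell vertex is within distance $t$ of $X_j$. A path from $Z$ first meets $X_j$ in a bag chosen for one of the $j$ components that contain $Z$, and there are at most $ts$ such bags. The shell thus has $O_h(1)\,\Delta^{O(t)}s$ vertices per layer. Ordering it by layers bounds its bandwidth by twice this number. Now take $t=\lceil\sqrt{\log n/\log\Delta}\,\rceil$. ∎

### 5.7 Lower Bounds

The following bounds hold even if the summands may have dense leading rows and columns.

**Lemma 9.** *Consider decompositions of adjacency matrices into summands of arrow-width at most $b$.*

1. *Order one requires $b\ge\sqrt n/2$ for the $\sqrt n\times\sqrt n$ grid.*
2. *Order two requires $b\ge\Delta/4$ for some forests of maximum degree $\Delta$.*
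3. *An $x$-compacting decomposition of order two requires $b=\Omega(\sqrt x)$ for some grids.*
4. *Order two requires $b\to\infty$ for the 27-point stencil on growing cubic grids.*

*Proof.* (1) The $s\times s$ grid has treewidth $s$.

(2) Take $\Delta$ disjoint stars with $\Delta$ leaves each. If $b<\Delta/4$, one star avoids the first $b$ indices of both summands. Its center then has at most $4b<\Delta$ neighbors, a contradiction.

(3) Take an $s\times s$ grid with $4s^2\le x-1$. Since $\mathit{nnz}(\mathbf B_1)\le\mathit{nnz}(\mathbf A)+\mathit{nnz}(\mathbf B_2)$, compaction forces $\mathbf B_2=0$. Now (1) applies.

(4) Color each edge by a summand that contains it. Each unit cube is a clique, so some color is connected and spanning on it. Give the cube that color. In a tree decomposition of one color class, replace every vertex by the at most eight cubes of that color containing it. This shows that the intersection graph of those cubes has treewidth less than $8(2b+1)$.

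The intersection graph of all cubes is again a 27-point stencil. Berger, Dvořák and Norin [4] prove that cubic grids with their non-decreasing diagonals have no vertex partition into two parts of bounded treewidth. Hence $b$ is unbounded. ∎

## 6 Data Movement Analysis

Let $\mathbf A$ be an $n\times n$ matrix with a planar graph of maximum degree $\Delta$, and let $\mathbf X$ have $k$ columns. As in [1], a message of $s$ words costs $\alpha+\beta s$. Take the decomposition of Theorem 2, with bandwidth $b=(\Delta x)^{O(1)}$.

**Corollary 2.** *On any number $p\le n/b$ of processors, $\mathbf{AX}$ can be computed with neighbor exchanges of cost $O(\alpha+\beta bk)$, one fixed redistribution of $O(n/x)$ rows, and its inverse. Input and output are stored in the first layout.*

*Proof.* A planar matrix has $O(n)$ non-zeros, so only $O(n/x)$ indices occur in $\mathbf B_2$. Listing them first does not increase its bandwidth. Distribute both layouts in consecutive blocks, all but the last having at least $b$ rows. Copy the rows of $\mathbf X$ needed by $\mathbf B_2$ to the second layout. In each band product, a block needs only $b$ rows from each adjacent block. Finally, send the second product back and add it to the first. ∎

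The communication analysis in [1] assumes $x=\Omega(\log^2p)$ and $p=\Theta(n/b)$. The planar bound given there meets these assumptions only for $p=O(\sqrt n)$. Theorem 2 meets them with two layouts for all $p\le n/(\Delta\log n)^{O(1)}$. We do not claim an improvement over separator-based partitioning, which is not restricted to banded layouts.

## 7 Conclusion

Two is the smallest order at which bounded-degree planar matrices have arrow decompositions of bounded width. At this order, plain band matrices suffice, and any compaction rate costs only a polynomial factor in width. The result extends to fixed powers of bounded-degree planar graphs, while the 27-point stencil rules out the analogous statement in three dimensions.

Two questions remain open. One is the true exponent of $\Delta$, for which our lower bound is only 1. The other is whether the dependence on $n$ in Theorem 3 can be removed.
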